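# A Square-Root Law for Compressed Sensing of Filtered Sparse Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse input drives an unknown stable linear system of order $p$. How many linear measurements does an efficient algorithm need to reconstruct the output? We show that $k\sqrt p+p\sqrt k$ measurements suffice at any fixed accuracy, up to logarithmic factors, and that $k\sqrt p+p$ suffice for spectrally flat inputs. Poles, zeros and spike locations are arbitrary, and the decoder is a semidefinite program that tolerates noise. Although exhaustive search needs only $O((k+p)\log n)$ measurements, we prove that low-degree polynomial decoders need $kp^{1/2-o(1)}$, whatever the sensing matrix. Under an explicit hardness hypothesis this bound holds for every efficient compression method. Hardness of noisy XOR already excludes $(k+p)\,\mathrm{polylog}\,n$ measurements.

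## 1 Introduction

Seismic traces, detector pulses and neural recordings are commonly modeled as $x=h*u$, where $u$ is a sparse spike train and $h$ is the impulse response of an unknown system $H$. Saligrama and Zhao [1] asked whether such a signal can be reconstructed from a few linear measurements when $H$ is an arbitrary stable system.

They gave a linear program for all-pole systems of constant order with well separated spikes. Its guarantee requires restricted isometry of order $kl$, where $l$ is the required spacing. If the impulse response decays like $\rho^t$, then $l$ is at least of order $p/(1-\rho)$. Each spike is therefore charged for the whole memory of the filter.

All spikes share one filter, so one might hope to pay for it once and use about $k+p$ measurements. We study this question for all stable systems of order $p$. We give an efficient decoder that pays $\sqrt p$ per spike when $k\ge p$, and lower bounds with the same exponent.

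### 1.1 Comparison with Earlier Work

Lifting [2] turns blind deconvolution into rank-one matrix recovery. For a filter in a known $p$-dimensional subspace and an input that is sparse in a random dictionary, Ling and Strohmer [3] need about $kp$ measurements. Oymak et al. [4] show that combining the usual convex penalties does not improve on the best single one. Lee, Li, Junge and Bresler [5] obtain nearly additive bounds for Gaussian dictionaries, flat spectra and factors with a dominant entry.

Other results treat uncompressed data with random inputs [6, 7], or identifiability in a multichannel model [8]. Ostrovskii [9] denoises solutions of an arbitrary unknown recurrence, which corresponds to a single spike. We know of no earlier polynomial-time guarantee below $kp$ for arbitrary poles, zeros and spikes.

For sparse low-rank matrices, specially designed measurements close the gap between efficient and exhaustive decoding [10]. Our lower bounds apply to every design.

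Unlike [1, 3, 5], we recover $x$ approximately and do not identify $H$ and $u$. Remark 3.3 explains why identification cannot be expected in this generality.

### 1.2 Our Approach

Consider a filter with about $p$ narrow resonances and an input made of $k/s$ bursts of $s$ spikes. Each burst produces $p$ numbers, namely its Fourier coefficients at the resonances multiplied by unknown gains. Recording all of them costs $kp/s$ measurements.

Multiplying one burst by the conjugate of another removes the unknown phases, but leaves an $s^2$-sparse problem with $p$ equations. This stops being useful at $s=\sqrt p$, where recording everything costs $k\sqrt p$. Our main lower bound makes this example rigorous.

The algorithm reduces every system to a similar picture. It cuts the spectrum into bands of small energy. Wherever the poles and zeros lie, $H$ is smooth on all but $O(p\log n)$ bands, and those can be discarded. On the others, the time-frequency coefficients of $x$ lie in a semidefinite set of small Gaussian width.

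Several tools are borrowed. Band selection uses heavy-hitter sketches [11, 12]. The semidefinite set builds on the sparse PCA relaxation [13]. Compression through a convex relaxation, without learning the dictionary, appears in Hazan and Ma [14]. The lower bounds use the low-degree method [15] and Daniely's polynomial interpolation of parity [16].

Section 2 sets up the problem. Section 3 gives the algorithm and the theorems, and Section 4 gives two extensions. Sections 5–7 contain the proofs.

## 2 Problem Set-up

### 2.1 Signals

A *stable system of order $p$* has transfer function
$$H(\zeta)=\sum_{t\ge0}h_t\zeta^t=\frac{b(\zeta)}{a(\zeta)},$$
where $a,b$ are real polynomials of degree at most $p$ and $a$ has no zero in the closed unit disc. The input $u\in\mathbb R^n$ has at most $k$ nonzero entries. The signal $x\in\mathbb R^n$ consists of the first $n$ samples of $h*u$. We observe
$$y=G(x+w),\qquad G\in\mathbb R^{m\times n}.$$
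The noise $w$ is arbitrary but does not depend on $G$.

Write $u(\zeta)=\sum_tu_t\zeta^t$ and $\|u\|_{\mathbb T}=\max_{|\zeta|\le1}|u(\zeta)|$. Following [2, 5], we measure the *spectral flatness* of $u$ by
$$\mathrm{sf}(u)=\|u\|_{\mathbb T}^2/\|u\|^2 .$$
If the spikes have independent random signs, then $\mathrm{sf}(u)=O(\log n)$ with probability $1-o(1)$, whatever their locations and magnitudes. This is the Salem–Zygmund inequality.

### 2.2 Sensing Matrix

Put $\chi(\vartheta)=e^{2\pi\mathrm i\vartheta}$ and $\zeta_j=e^{-1/n}\chi(j/n)$. Define the damped Fourier transform
$$(Fz)_j=n^{-1/2}z(\zeta_j),\qquad 0\le j<n .$$
It satisfies $e^{-1}\|z\|\le\|Fz\|\le\|z\|$. Fix an accuracy $\epsilon\in(0,1)$ and set
$$B=\lceil\epsilon^{-2}p\log n\rceil,\qquad D=B\lceil\log_2n\rceil .$$
We take two independent sets of non-adaptive measurements of $v=F(x+w)$.

**Energy measurements.** Halve $\{0,\dots,n-1\}$ repeatedly, as evenly as possible, to obtain a binary tree of intervals. Only $O(\log n)$ different lengths occur. At each level, assign the intervals independently and uniformly to $B$ buckets. Draw a standard Gaussian vector $g$, and for each bucket record the sum of $\langle g_I,v_I\rangle$ over its intervals $I$. Repeat $C\log n$ times. This uses $O(B\log^2n)$ measurements.

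**Random projections.** Record $y_2=G_2v$, where $G_2$ is an $m_2\times 2n$ standard Gaussian matrix.

**Notation:** We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with real inner product $\langle\cdot,\cdot\rangle$. For vectors and matrices, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of the moduli of the entries. The constant $C$ may change from line to line. We assume $n\ge3$ and $1\le k,p\le n$.

## 3 Semidefinite Algorithm for ARMA Models

Let $\mathcal P$ be a partition into at most $D$ intervals of the tree, called *bands*. Let $\mathcal P_\ell$ be the set of bands of length $\ell$. For $I\in\mathcal P_\ell$ with first element $j_I$, put $\zeta_I=\zeta_{j_I}$ and
$$Y_\ell(v)_{I\tau}=\ell^{-1/2}\sum_{\nu<\ell}\chi(-\nu\tau/\ell)\,v_{j_I+\nu},\qquad 0\le\tau<\ell .$$
Rows correspond to bands and columns to time windows. The map $v\mapsto(Y_\ell(v))_\ell$ is unitary, and we use it to identify $v$ with this list of matrices.

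Fix an integer $\mu\ge1$. For each $\ell$ we define two convex sets of matrices. The first accounts for a few crowded windows:
$$K'_\ell=\Big\{Y:\ \sum_\tau\|Y_{\cdot\tau}\|\le\sqrt\mu\Big\}.$$
The second expresses that the remaining windows share a filter. Let $X$ have rows indexed by $I\in\mathcal P_\ell$ and columns by pairs $(\tau,t)$ with $\tau<\ell$, $t<n$. Define
$$\mathcal M(X)_{I\tau}=\sum_t\zeta_I^tX_{I,(\tau,t)},\qquad Q=\sum_{I,\tau}\phi_{I\tau}\phi_{I\tau}^*,$$
where $\phi_{I\tau}$ has entry $\zeta_I^t$ at $(\tau,t)$ and vanishes in the other windows. Then $K''_\ell$ consists of the matrices $\mathcal M(X)$ for which there are $V,U$ with
$$\begin{pmatrix}V&X\\X^*&U\end{pmatrix}\succeq0,\qquad \operatorname{tr}V\le1,\qquad\|U\|_1\le k,\qquad\operatorname{tr}(QU)\le\mu D. \tag{1}$$

Regard these sets as subsets of $\mathbb C^n$, with zeros on bands of other lengths. Let $K$ be the convex hull of their union, and let $\|\cdot\|_K$ be the norm with unit ball $K$. The algorithm is as follows.

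**(1) Find the bands:** Let $E_I$ be the median, over the repetitions, of the squared value of the bucket containing $I$. Starting at the root, split each non-singleton interval with $E_I>8000E_{\rm root}/B$. The leaves form $\mathcal P$.

**(2) Solve:** With $\gamma=\epsilon/\log^{3/2}n$, find $\hat v$ minimizing
$$\Phi(v')=m_2^{-1/2}\|G_2v'-y_2\|+\gamma\|v'\|_K .$$

**(3) Reconstruct:** Output $\hat x=\operatorname{Re}F^{-1}\hat v$.

Step (2) is a semidefinite program of polynomial size. It suffices to solve it to additive error $\epsilon\|y_2\|/\sqrt{m_2}$.

**Theorem 1.** *There are a random sensing matrix with*
$$m\le C\epsilon^{-4}\,(k\sqrt p+\mu p)\log^6n$$
*rows and a polynomial-time decoder with the following property. For every stable $H$ of order $p$, every $k$-sparse $u$ with $\min\{\sqrt k,\mathrm{sf}(u)\}\le\mu$, and every $w$, with probability at least $1-1/n$,*
$$\|\hat x-x\|\le C\|w\|+\epsilon\big(\|x\|+\|h\|\|u\|\big).$$

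The choice $\mu=\lceil\sqrt k\rceil$ covers every $k$-sparse input, and $\mu=O(\log n)$ covers random signs. No constant depends on the stability margin, the spacing or the amplitudes.

*Remark 3.1.* The quantity $\|h\|^2\|u\|^2$ is the total energy of the individual spike responses. It equals $\|h*u\|^2$ when the responses do not overlap, and equals $\mathbb E\|h*u\|^2$ for random signs. So the bound is a relative error bound unless most of the energy cancels or falls outside the observation window.

Without a limit on computation, the additive rate is attainable.

**Proposition 2.** *With $C(k+p)\log n$ Gaussian measurements, exhaustive search achieves $\|\hat x-x\|\le5\|w\|+\|h\|\|u\|/n$ with probability at least $1-1/n$.*

*Proof.* Normalize $\|h\|=\|u\|=1$ and $a(0)=1$. Write $a(\zeta)=\prod_{i=1}^{p+1}(1-\alpha_i\zeta)$, allowing $\alpha_i=0$. The Takenaka–Malmquist functions
$$\frac{\sqrt{1-|\alpha_i|^2}}{1-\alpha_i\zeta}\prod_{i'<i}\frac{\zeta-\bar\alpha_{i'}}{1-\alpha_{i'}\zeta}$$
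form an orthonormal basis of $\{b/a:\deg b\le p\}$. Hence $H$ has a unit coefficient vector in this basis.

On $|\zeta|=e^{-1/n}$ the denominators have modulus at least $1/(2n)$, and the factors in the product have modulus at most one. Rounding the $\alpha_i$, the coefficients and the spike amplitudes to precision $n^{-C}$ therefore changes $x$ by at most $n^{-3}$. Taking real parts gives a net of size $n^{O(k+p)}$.

By a union bound, $G/\sqrt m$ preserves norms within a factor of two on every plane spanned by $x+w$ and a net point. Least squares over the lines through net points then gives $\|\hat x-x-w\|\le4(\|w\|+n^{-3})$. ∎

### 3.1 Lower Bounds for Arbitrary Measurements

A *scheme of size $m$* reconstructs $x$ either from $m$ linear measurements of $x+w$, which may be chosen adaptively, or from $m$ bits computed from all of $x+w$. It is *efficient* if encoder and decoder run in time polynomial in $n$.

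Fix $\delta\in(0,1/10]$. Call $(H,u,w)$ *admissible* if
$$\|h\|\|u\|\le3\|x\|\quad\text{and}\quad\|w\|\le\delta\|x\|,$$
and *flat* if $\mathrm{sf}(u)\le\log^2n$. A scheme is *reliable* if, on each admissible instance, $\|\hat x-x\|\le\|x\|/2$ with probability at least $2/3$. Theorem 1 gives efficient reliable schemes when $\delta$ is a small constant.

We now formalize the example of Section 1.2. Fix $0<\eta<1/4$ and $\beta\ge1$, and let $p\to\infty$ with $p^{1/2+\eta}\le k\le p^\beta$. Set
$$q=\lfloor p/2\rfloor,\quad s=\lfloor p^{1/2+\eta}\rfloor,\quad T=\lfloor k/s\rfloor,\quad r=\lceil8\beta/\eta\rceil .$$
Choose a prime $L\in[p^{3r},2p^{3r}]$ and put $n=TL^{21}=p^{O(1)}$. Draw $\omega_1,\dots,\omega_q$ independently and uniformly from $\mathbb Z_L$. Consider the $T\times q$ array
$$Z_{jl}=s^{-1/2}\sum_{i=1}^s\chi(\theta_{jil}).$$
Under the null law $\mathbb Q$, the $\theta_{jil}$ are independent and uniform modulo one. Under the planted law $\mathbb P$,
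$$\theta_{jil}=\varphi_l+b_{ji}/2-\omega_lt_{ji}/L, \tag{2}$$
with independent uniform $\varphi_l\in[0,1)$, $b_{ji}\in\{0,1\}$ and $t_{ji}\in\{0,\dots,L-1\}$.

**Hypothesis A.** Let $g$ be a standard Gaussian array. Given $\omega$ and $Z+\delta g/4$, no polynomial-time algorithm distinguishes $\mathbb P$ from $\mathbb Q$ with advantage $1/2$.

**Theorem 3.** *With these parameters, let $m\le kp^{1/2-2\eta}$.*

*(a) Unconditionally, there is a distribution on $(H,u,w)$, admissible and flat with probability $1-o(1)$, such that*
$$\mathbb E\|\Delta(G(x+w))-x\|^2\ge(1-o(1))\,\mathbb E\|x\|^2$$
*for every $G\in\mathbb R^{m\times n}$ and every polynomial map $\Delta$ of degree at most $p^{\eta/40}$.*

*(b) Under Hypothesis A, no efficient scheme of size $m$ is reliable, even on flat instances.*

One spike and an arbitrary $p$-tap filter already require $\Omega(p)$ measurements. Thus, under Hypothesis A, the exponents in Theorem 1 are optimal for all inputs when $k\ge p$, and for flat inputs at all polynomially related $k$ and $p$.

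*Remark 3.2.* Our decoder is not a polynomial map, so this optimality statement is conditional. Hypothesis A is introduced here, and Lemma 12 proves its low-degree analogue. That is evidence only, since the general low-degree conjecture is false [17].

A smaller gap follows from a more familiar assumption, the hardness of noisy XOR, or sparse parity with noise [18]. We use a decision version with logarithmic arity. Daniely [16] uses a refutation version.

**Hypothesis B.** There is $c\in(0,1/4]$ such that the following holds for every fixed $\rho\in(0,1/2)$. Let $r=2\lceil\log N\rceil$, and let $\sigma_1,\dots,\sigma_r:\{1,\dots,N\}\to\{\pm1\}$ be secret random tables. Take $\lfloor N^{cr}\rfloor$ uniform tuples $(\iota_1,\dots,\iota_r)$, label each by $\prod_i\sigma_i(\iota_i)$, and flip each label independently with probability $\rho$. No algorithm running in time $N^{O(r)}$ distinguishes these labeled tuples from randomly labeled ones with advantage $1/N$.

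**Theorem 4.** *Under Hypothesis B there is $c'>0$ such that no efficient reliable scheme has size at most $(k+p)\exp(c'\sqrt{\log n})$ for all $n,k,p$. This remains true if one requires $k\le\sqrt p$.*

In particular, under Hypothesis B the bound $(k\sqrt p+p)\,\mathrm{polylog}\,n$ cannot hold for all inputs, so some dependence on $\mu$ is necessary in Theorem 1. We do not determine the exact rate for non-flat inputs with $k<p$.

*Remark 3.3.* The same proof rules out efficient model fitting, even from all $n$ noisy samples. Suppose one could find a system of order $p$ and a $k$-sparse input, with $\|h'\|\|u'\|\le n\|x\|$, whose output is within $\|x\|/3$ of $x$. Rounding as in Proposition 2 would describe the signals of Section 7 by $O((k+p)\log n)$ bits.

## 4 Extensions

### 4.1 Inputs That Are Not Sparse

With $\mu=\lceil\sqrt k\rceil$, the proof uses sparsity only through $\|u\|_1\le\sqrt k\|u\|$. Theorem 1 therefore holds for every $u\in\mathbb R^n$, with $\|u\|$ replaced by $\|u\|_1/\sqrt k$.

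### 4.2 Poles on the Unit Circle

The norm of $h$ enters only in Lemma 8, whose proof uses only $\sum_te^{-t/n}h_t^2$. With this quantity in place of $\|h\|^2$, Theorem 1 also covers integrators and undamped oscillators.

## 5 Proof of Theorem 1

We first treat a fixed partition and show that $K$ is small. We then show that the partition found by the algorithm places $v$ near a bounded multiple of $K$. Write $W(S)=\mathbb E\sup_{f\in S}\langle g,f\rangle$ for the Gaussian width.

**Lemma 5 (Gordon [19]).** *If $S$ is a subset of the unit sphere, then with probability at least $1-e^{-t^2/2}$,*
$$\inf_{f\in S}\|G_2f\|\ge\sqrt{m_2-1}-W(S)-t .$$

### 5.1 Fixed Bands

**Lemma 6.** $W(K)^2\le C\log n\,\big(\mu D+k\sqrt{D\log n}\big)$.

*Proof.* There are $O(\log n)$ sets in the union, so it suffices to bound the expected squared supremum over each. For $K'_\ell$ it equals $\mu\,\mathbb E\max_\tau\|g_{\cdot\tau}\|^2\le C\mu D$, since $D\ge\log n$.

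For $K''_\ell$, define $\Gamma_{(\tau,t),I}=\bar g_{I\tau}\zeta_I^t$, so that $\langle g,\mathcal M(X)\rangle=\operatorname{Re}\operatorname{tr}(X\Gamma)$. Factor the block matrix in (1) as $V=A_1A_1^*$, $X=A_1A_2^*$, $U=A_2A_2^*$. By Cauchy–Schwarz,
$$|\operatorname{tr}(X\Gamma)|^2\le\|A_1\|^2\|A_2^*\Gamma\|^2\le\operatorname{tr}(U\Gamma\Gamma^*).$$

We have $\mathbb E\Gamma\Gamma^*=2Q$. Each of the at most $n^4$ entries of $\Gamma\Gamma^*$ has the form
$$\sum_I\bar g_{I\tau}g_{I\tau'}\zeta_I^t\bar\zeta_I^{t'} .$$
This is a sum of at most $D$ independent variables of bounded subexponential norm. By Bernstein's inequality, the largest entry $\Xi$ of $\Gamma\Gamma^*-2Q$ in modulus satisfies $\mathbb E\Xi\le C\sqrt{D\log n}$. Finally, (1) gives $\operatorname{tr}(U\Gamma\Gamma^*)\le2\mu D+k\Xi$. ∎

### 5.2 General Case

**Lemma 7.** *With probability at least $1-1/(3n)$, step (1) produces at most $D$ bands, and every non-singleton band satisfies $\|v_I\|^2\le C\|v\|^2/B$.*

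*Proof.* Given the assignment to buckets, the bucket of $I$ is a centered Gaussian of variance $\|v_I\|^2+\xi$, where $\mathbb E\xi\le\|v\|^2/B$. With probability at least $0.9$ we have $\xi\le10\|v\|^2/B$. A standard Gaussian has modulus in $[0.1,2]$ with probability at least $0.87$. By Hoeffding's inequality and a union bound, all medians therefore satisfy
$$\|v_I\|^2/100\le E_I\le4\|v_I\|^2+40\|v\|^2/B .$$

A split interval has $E_I>80\|v\|^2/B$, and hence $\|v_I\|^2>10\|v\|^2/B$. So at most $B/10$ intervals are split at each level. An unsplit non-singleton has $\|v_I\|^2\le100E_I\le C\|v\|^2/B$. ∎

The next lemma handles the truncation at time $n$.

**Lemma 8.** *There are rational functions $H_1,H_2$, with denominator $a$ and numerators of degree at most $p$, and inputs $u_1,u_2$, such that*
$$(Fx)_j=n^{-1/2}\sum_{i=1}^2H_i(\zeta_j)u_i(\zeta_j)$$
*and*
$$\frac1n\sum_j|H_i(\zeta_j)|^2\le C\|h\|^2,\qquad\|u_i\|_1\le\|u\|_1,\qquad\|u_i\|_{\mathbb T}\le\|u\|_{\mathbb T}.$$

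*Proof.* Assume $u\ne0$, and take $H_1=H$, $u_1=u$. Put $h_*^2=\sum_te^{-t/n}h_t^2\le\|h\|^2$. Parseval and Cauchy–Schwarz give
$$\frac1n\sum_j|H(\zeta_j)|^2=\sum_{t<n}\Big|\sum_{l\ge0}h_{t+ln}e^{-(t+ln)/n}\Big|^2\le Ch_*^2 .$$

The series $H(\zeta)u(\zeta)-x(\zeta)$ is divisible by $\zeta^n$. Its product with $a$ is a polynomial of degree less than $n+p$. Hence it equals $\zeta^nJ(\zeta)$, where $J=b'/a$ and $\deg b'<p$.

Since $\zeta_j^n=e^{-1}$, we take $u_2$ to be one spike of height $\|u\|_{\mathbb T}$ at time zero, and $H_2=-J/(e\|u\|_{\mathbb T})$. Plancherel on $|\zeta|=e^{-1/n}$ gives $\|Fx\|\le h_*\|u\|_{\mathbb T}$. The bound for $H_2$ now follows from the triangle inequality. ∎

**Lemma 9.** *On the event of Lemma 7 there is $v_0$ with*
$$\|v-v_0\|\le\|w\|+C\epsilon\|v\|,\qquad\|v_0\|_K\le C\log^{3/2}n\,\big(\|x\|+\|h\|\|u\|\big).$$

*Proof.* **Step 1: few bands are bad.** Omit any $H_i$ that vanishes identically. Let $\mathcal Z$ be the multiset of zeros of $a$ and of the numerators, so $|\mathcal Z|\le3p$. For a band $I$, put $\lambda_I=2\pi|I|/n$ and
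$$\pi_I=\sum_{z\in\mathcal Z}\frac{\lambda_I}{\lambda_I+|\zeta_I-z|}.$$
For every $j\in I$, the denominator is at least $\max\{2\pi/n,|\zeta_j-z|\}$. Therefore
$$\sum_I\pi_I\le\sum_{z\in\mathcal Z}\sum_{j<n}\min\Big\{1,\frac{2\pi}{n|\zeta_j-z|}\Big\}\le Cp\log n .$$
The last step uses $|\zeta_j-z|\ge|\zeta_j-\zeta_{j_0}|/2$, where $\zeta_{j_0}$ is the grid point nearest to $z$.

Call $I$ *good* if $\pi_I\le1/10$, and *bad* otherwise. There are at most $Cp\log n$ bad bands. Let $v_0$ vanish on the bad non-singleton bands and equal $Fx$ elsewhere. By Lemma 7, the discarded bands carry at most $C\epsilon^2\|v\|^2$ of the energy of $v$. This proves the first bound.

**Step 2: expansion on good bands.** Let $I\in\mathcal P_\ell$ be good. Then $\sum_z\lambda_I/|\zeta_I-z|\le1/9$. Factoring $H_i$ shows that it is analytic on the disc $|\zeta-\zeta_I|\le2\lambda_I$, and that on this disc
$$\tfrac79\le|H_i(\zeta)/H_i(\zeta_I)|\le\tfrac97 .$$

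Put $\xi_\nu=(\chi(\nu/n)-1)/\lambda_I$ for $\nu<\ell$. These numbers depend on $I$ only through $\ell$. They satisfy $|\xi_\nu|\le1$ and $|\xi_{\nu+1}-\xi_\nu|\le1/\ell$. Since $\zeta_{j_I+\nu}-\zeta_I=\lambda_I\zeta_I\xi_\nu$, Taylor expansion and Cauchy's estimates give
$$\sqrt{\ell/n}\;H_i(\zeta_{j_I+\nu})=\sum_{d\ge0}2^{-d}c_I^{i,d}\xi_\nu^d,\qquad|c_I^{i,d}|^2\le\frac Cn\sum_{j\in I}|H_i(\zeta_j)|^2 .$$
Set $c^{i,d}_I=0$ on bad bands. For $\ell\ge2$ we obtain
$$Y_\ell(v_0)_{I\tau}=\sum_{i,d}2^{-d}c_I^{i,d}\sum_t\zeta_I^tu_{i,t}\,\psi_d(\tau,t), \tag{3}$$
where
$$\psi_d(\tau,t)=\frac1\ell\sum_{\nu<\ell}\xi_\nu^d\,\chi\big(\nu(t/n-\tau/\ell)\big).$$
The sequence $(\xi_\nu^d)_\nu$ has total variation at most $d$. Summation by parts gives $|\psi_d|\le(d+1)\psi$, where
$$\psi(\tau,t)=\min\Big\{1,\frac1{\ell\operatorname{dist}(t/n-\tau/\ell,\mathbb Z)}\Big\},\qquad\sum_\tau\psi(\tau,t)\le C\log n .$$

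**Step 3: crowded windows.** Define the load of window $\tau$ by $\sigma_\tau=\sum_{i,t}|u_{i,t}|\psi(\tau,t)$. Let $S$ contain the $\mu$ windows of largest load, or all windows if $\ell\le\mu$. Then
$$\sum_\tau\sigma_\tau\le C\sqrt k\|u\|\log n,\qquad\sum_{\tau\notin S}\sigma_\tau^2\le\frac1\mu\Big(\sum_\tau\sigma_\tau\Big)^2. \tag{4}$$
By Cauchy–Schwarz, the part of $Y_\ell(v_0)$ in the columns $S$ belongs to $\|Y_\ell(v_0)\|K'_\ell$. In particular, this disposes of $\ell=1$.

**Step 4: the remaining windows.** Fix $i,d$, and let $f_{\tau t}=u_{i,t}\psi_d(\tau,t)\mathbf 1_{\tau\notin S}$. The corresponding term of (3), outside the columns $S$, is $2^{-d}\mathcal M(c^{i,d}f^T)$.

Put $\kappa=C(d+1)\|u\|\log n$. By (4), $\|f\|_1\le\kappa\sqrt k$. We claim that for every band,
$$\sum_\tau\Big|\sum_t\zeta_I^tf_{\tau t}\Big|^2\le\mu\kappa^2. \tag{5}$$
By (4), the left side is at most $k\kappa^2/\mu$, which suffices when $\mu\ge\sqrt k$. By Parseval, it is also at most
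$$\frac1\ell\sum_\nu|\xi_\nu|^{2d}|u_i(\zeta_{j_I+\nu})|^2\le\|u\|_{\mathbb T}^2,$$
which suffices when $\mu\ge\mathrm{sf}(u)$.

If $c^{i,d}\neq0$, let $c=c^{i,d}/\|c^{i,d}\|$. The matrices $V=cc^*$, $X=cf^T/\kappa$ and $U=\bar ff^T/\kappa^2$ satisfy (1), the last constraint by summing (5) over the bands. Thus $\mathcal M(c^{i,d}f^T)\in\kappa\|c^{i,d}\|K''_\ell$.

Now sum over $i$ and $d$, using $\sum_d(d+1)2^{-d}<\infty$. Then sum over the $O(\log n)$ lengths, using Cauchy–Schwarz, Lemma 8 and $\|v_0\|\le\|x\|$. This gives the second bound. ∎

We can now finish the proof. If the claimed number of measurements exceeds $n$, take $G$ to be the identity. Otherwise condition on the energy measurements and take
$$m_2=\Big\lceil C\gamma^{-2}\log n\,\big(\mu D+k\sqrt{D\log n}\big)\Big\rceil\le C\epsilon^{-4}(k\sqrt p+\mu p)\log^6n .$$
Apply Lemmas 5 and 6 to the unit vectors $f$ with $\gamma\|f\|_K\le1/2$. With probability at least $1-1/(3n)$, all of them satisfy $\|G_2f\|\ge\sqrt{m_2}/2$. It follows that every $f$ satisfies
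$$\|f\|\le2m_2^{-1/2}\|G_2f\|+2\gamma\|f\|_K .$$
Taking $f=\hat v-v_0$ gives
$$\|\hat v-v_0\|\le2\Phi(\hat v)+2\Phi(v_0)\le4\Phi(v_0)+2\epsilon\|y_2\|/\sqrt{m_2}.$$

The vectors $v$ and $v-v_0$ are independent of $G_2$. With probability at least $1-1/(3n)$, the map $G_2/\sqrt{m_2}$ at most doubles both norms. Lemma 9 then gives
$$\|\hat v-Fx\|\le C\|w\|+C\epsilon(\|x\|+\|h\|\|u\|).$$
Applying $F^{-1}$ and rescaling $\epsilon$ proves the theorem. ∎

## 6 Proof of Theorem 3

We realize arrays as filtered sparse processes, show that null arrays cannot be compressed, and then compare $\mathbb P$ with $\mathbb Q$.

### 6.1 From Arrays to Signals

Let $L$ be large. Suppose that the $2q$ residues $\pm\omega_l$ are distinct modulo $L$. Put $R=L^{10}$, $M=R^2L$ and $n=TM$. For $Z\in\mathbb C^{T\times q}$, $0\le j<T$ and $0\le t<M$, define
$$(\Psi Z)_{jM+t}=\gamma_0\,e^{-\lfloor t/L\rfloor/R}\operatorname{Re}\sum_lZ_{jl}\chi(\omega_lt/L).$$
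By orthogonality over each period, $\Psi$ is a real isometry for a suitable $\gamma_0\asymp(RL)^{-1/2}$.

**Lemma 10.** *Let $|c_l|\le1$. Let $u$ be obtained by placing real bursts $u_j$, each supported in $[0,L^2)$, at the times $jM$. Assume $\|u\|_1\le L^2$, and set*
$$Z_{jl}=c_l\sum_tu_{j,t}\,\chi(-\omega_lt/L).$$
*There is a stable system of order $2q$ with $\|h\|\le2\sqrt q$ whose output satisfies $\|x-\Psi Z\|\le1$.*

*Proof.* Take
$$h_t=\gamma_0\,e^{-t/(RL)}\operatorname{Re}\sum_lc_l\chi(\omega_lt/L).$$
Consider a unit spike at $jM+t_0$. At time $jM+t$, its response and its contribution to $\Psi Z$ contain the same trigonometric sum, of modulus at most $q$. Their envelopes are
$$e^{-(t-t_0)/(RL)}\mathbf 1_{t\ge t_0}\qquad\text{and}\qquad e^{-\lfloor t/L\rfloor/R}\mathbf 1_{t<M}.$$
The squared differences sum to at most $L^2$ over $t<t_0$, to $C(L/R)^2RL$ over $t_0\le t<M$, and to $CRLe^{-2R}$ over $t\ge M$.

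The error for one spike is thus at most $C\gamma_0qL\le CL^{-7/2}$. The triangle inequality gives both assertions. ∎

### 6.2 Null Arrays

From now on a scheme is run on $z=\Psi(Z+\delta g/4)$, and constants may depend on $\delta$. The next lemma is a standard information bound; compare [20].

**Lemma 11.** *Let $Z$ have law $\mathbb Q$, or consist of independent random signs. For any scheme of size $m\ge1$, efficient or not,*
$$\|\hat x-\Psi Z\|^2\ge\|Z\|^2-\xi,\qquad\text{where }\xi\ge0\text{ and }\mathbb E\xi\le Cm\log n .$$

*Proof.* Condition on $\omega$ and on the randomness of the scheme. Let $\mathcal I$ be the mutual information between $Z$ and the input of the decoder. For $m$ bits, $\mathcal I\le m$.

For linear measurements, we may assume that each measurement vector is a unit vector in the range of $\Psi$, orthogonal to the previous ones. Each measurement then contains fresh Gaussian noise of variance $\delta^2/16$. Hence $\mathcal I\le\frac m2\log(1+16Tq/\delta^2)$.

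Put $\xi=\langle\Psi Z,\hat x/\|\hat x\|\rangle^2$, with $\xi=0$ if $\hat x=0$. The pointwise inequality follows by projecting onto $\hat x$. By Hoeffding's lemma, every unit linear functional of $Z$ is subgaussian with variance proxy one. So $\mathbb Ee^{\xi/4}$ would be at most $\sqrt2$ if $\hat x$ were independent of $Z$. The Donsker–Varadhan inequality gives $\mathbb E\xi/4\le\mathcal I+\log\sqrt2$. ∎

A reliable scheme with $m\log n=o(Tq)$ now yields a test:
$$\text{accept if }\ \|\hat x-z\|\le\tfrac34\sqrt{Tq}. \tag{6}$$
Under either null law, $\|Z\|^2=(1+o(1))Tq$ and $\|g\|^2=(2+o(1))Tq$ in probability. Acceptance then forces $\xi\ge Tq/3$, which has probability $o(1)$.

Suppose that under a planted law, with probability $1-o(1)$, there is a filtered sparse process $x$ with
$$\|Z\|^2=(1+o(1))Tq,\quad\|h\|\|u\|\le2\sqrt{Tq},\quad\|x-\Psi Z\|\le(\delta/4+o(1))\sqrt{Tq}. \tag{7}$$
With $w=z-x$, this instance is admissible with probability $1-o(1)$. When the scheme succeeds, $\|\hat x-z\|\le0.6\|x\|$ and the test accepts. So the test has advantage at least $2/3-o(1)$.

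### 6.3 Low-Degree Comparison

Call $\omega$ *generic* if $\sum_l\nu_l\omega_l\not\equiv0\pmod L$ for every nonzero integer vector $\nu$ with at most $r$ nonzero entries, each of modulus at most $p$. There are at most $(2p^2)^r$ such vectors, and each relation holds with probability $1/L$. So $\omega$ is generic with probability $1-o(1)$. For generic $\omega$, the residues $\pm\omega_l$ are distinct.

**Lemma 12.** *Fix a generic $\omega$. Uniformly over polynomials $f$ of degree at most $d=\lfloor p^{\eta/40}\rfloor$ in the real and imaginary parts of $Z$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f},\qquad\mathbb E_{\mathbb P}|f|^2=(1+o(1))\,\mathbb E_{\mathbb Q}|f|^2 .$$

*Proof.* Expand $f=\sum_\nu f_\nu\chi(\langle\nu,\theta\rangle)$ over integer arrays $\nu=(\nu_{jil})$ with $\|\nu\|_1\le d$. These characters are orthonormal under $\mathbb Q$.

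Regard $(j,i)$ as the row index of $\nu$ and $l$ as its column index. Call $\nu$ *balanced* if

1. every column sums to zero;
2. every row has even sum and satisfies $\sum_l\nu_{jil}\omega_l\equiv0\pmod L$.

Under (2), a character has mean one if $\nu$ is balanced and mean zero otherwise.

For each $(j,l)$, now shuffle the $s$ angles $\theta_{j1l},\dots,\theta_{jsl}$ by an independent uniform permutation. This leaves $Z$ unchanged. After shuffling, the mean $P_\nu$ of a character is the fraction of balanced arrays in the orbit $O(\nu)$ under these permutations.

For $\kappa\ge1$, let $S_\kappa$ be the sum of $P_\nu^2$ over arrays with $\|\nu\|_1\le2d$ and exactly $\kappa$ nonzero entries. Grouping by orbits gives
$$S_\kappa=\sum_{\nu\text{ balanced}}\frac{\#\{\text{balanced arrays in }O(\nu)\}}{|O(\nu)|},$$
where $\nu$ is subject to the same two restrictions.

A balanced array occupies at most $\kappa/2$ columns. By genericity, it occupies at most $\kappa/r$ of the $Ts\le k$ rows. Once these rows and columns are listed, each entry has at most $\kappa^2\cdot4d\le16d^3$ choices of position and value. So there are at most $(16d^3q^{1/2}k^{1/r})^\kappa$ balanced arrays.

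Within one orbit the occupied columns are fixed, so the orbit contains at most $(16d^3k^{1/r})^\kappa$ balanced arrays. If $\kappa_{jl}$ counts the nonzero entries with indices $(j,l)$, then
$$|O(\nu)|\ge\prod_{j,l}\binom s{\kappa_{jl}}\ge\Big(\frac s{2d}\Big)^\kappa .$$
Since $k^{2/r}\le p^{\eta/4}$, for large $p$ we obtain
$$S_\kappa\le\big(512\,d^7q^{1/2}k^{2/r}/s\big)^\kappa\le p^{-\eta\kappa/2}. \tag{8}$$
The first assertion follows by Cauchy–Schwarz.

For the second, normalize $\sum|f_\nu|^2=1$. The Fourier coefficients of $|f|^2$ are $A_\tau=\sum_\nu f_{\nu+\tau}\bar f_\nu$. For an array $\alpha$, let $b_\alpha^2$ be the sum of $|f_\nu|^2$ over the $\nu$ that agree with $\alpha$ on the support of $\alpha$. Each $\nu$ has at most $d$ nonzero entries, so
$$\sum_{|\operatorname{supp}\alpha|\le\kappa}b_\alpha^2\le(d+1)^\kappa .$$

Suppose $\tau$ has $\kappa$ nonzero entries. Group the terms of $A_\tau$ by the restriction $\alpha$ of $\nu$ to $\operatorname{supp}\tau$. Cauchy–Schwarz gives $|A_\tau|\le\sum_\alpha b_{\alpha+\tau}b_\alpha$, with at most $(2d+1)^\kappa$ terms. The pair $(\alpha+\tau,\alpha)$ determines $\tau$, and hence
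$$\sum_{|\operatorname{supp}\tau|=\kappa}|A_\tau|^2\le(2d+1)^\kappa(d+1)^{2\kappa}\le(12d^3)^\kappa .$$
Together with (8), this yields
$$\big|\mathbb E_{\mathbb P}|f|^2-1\big|\le\sum_{\kappa\ge1}(12d^3p^{-\eta/2})^{\kappa/2}=o(1).\qquad∎$$

To prove Theorem 3, fix a generic $\omega$. Apply Lemma 10 with $c_l=\chi(\varphi_l)$, letting burst $j$ have spikes of height $(-1)^{b_{ji}}s^{-1/2}$ at the times $t_{ji}$. The resulting array has law $\mathbb P$, the system has order at most $p$, and $u$ is $k$-sparse.

With probability $1-o(1)$ the spike times are distinct, so $\|u\|^2=T$, and the random signs make $u$ flat. Lemma 12, applied to $f=\|Z\|^2-Tq$, gives $\|Z\|^2=(1+o(1))Tq$ in probability and in mean. Thus (7) holds, and the test (6) proves part (b).

For part (a), take $w=z-x$ and condition on $g$. Every coordinate of $\Delta(Gz)-\Psi Z$ is a polynomial of degree at most $d$ in $Z$. Apply Lemma 12, average over $g$, and use Lemma 11:
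$$\mathbb E_{\mathbb P}\|\Delta(Gz)-\Psi Z\|^2\ge(1-o(1))(Tq-Cm\log n)=(1-o(1))Tq .$$
The last step uses $Tq\asymp kp^{1/2-\eta}$. Since $\|x-\Psi Z\|\le1$ always, part (a) follows. ∎

## 7 Proof of Theorem 4

Let $N,r,c$ be as in Hypothesis B, and put
$$q=\lfloor N^{cr}\rfloor,\quad p=2q,\quad d=\lfloor cr/5\rfloor,\quad T=\lfloor e^{d^2/r}\rfloor,\quad\rho=\delta^2/64 .$$
Then $T=N^{\Theta(1)}$ and $T\le\sqrt N$.

Draw $q$ tuples and label them $T$ times, with independent tables $\sigma_{j1},\dots,\sigma_{jr}$ and independent noise for each $j$. This gives $Z\in\{\pm1\}^{T\times q}$. In time $N^{O(r)}$, one cannot distinguish $Z$ from independent signs with advantage $1/2$. Otherwise, replacing the rows one at a time would give advantage $1/(2T)$ for a single row, since the other rows can be simulated from the tuples.

**Frequencies.** Choose distinct primes $N_1,\dots,N_r\in(2N,4N]$ and let $L=\prod_iN_i$. Encode the $l$-th tuple as the residue $\omega_l\in\mathbb Z_L$ congruent to its $i$-th entry modulo $N_i$ for every $i$.

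Since $q^2\le N^{r/2}$, the $\omega_l$ are distinct with probability $1-o(1)$. No sum $\omega_l+\omega_{l'}$ vanishes, because $N_i>2N$. So $\Psi$ is defined, with $n=TL^{21}=N^{\Theta(r)}$.

**Sparse bursts.** Extend each table $\sigma_{ji}$ to an even function $\mathbb Z_{N_i}\to\{\pm1\}$. For $\omega\in\mathbb Z_L$, let $y_j(\omega)$ count the indices $i$ with $\sigma_{ji}(\omega\bmod N_i)=-1$. The noiseless label is $(-1)^{y_j(\omega_l)}$.

Following [16], let $P$ be the polynomial of degree at most $2d$ that equals $(-1)^y$ at the integers with $|y-r/2|\le d$. Lagrange's formula gives
$$\max_{0\le y\le r}|P(y)|\le\sum_{i=0}^{2d}\frac{r^{2d}}{i!\,(2d-i)!}=\frac{(2r)^{2d}}{(2d)!}\le e^{2r}.$$

The function $f_j(\omega)=P(y_j(\omega))$ is real and even, so its Fourier coefficients on $\mathbb Z_L$ are real. Their Euclidean norm is at most $e^{2r}$. Moreover, $f_j$ is a sum of functions that each depend on at most $2d$ of the residues. It therefore has at most $2^r(4N)^{2d}$ nonzero coefficients.

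Split the coefficient at $t$ into $S=\lceil e^{4r}\rceil\le L$ equal spikes, placed at $t,t+L,\dots,t+(S-1)L$. This gives a burst $u_j$ with
$$\|u_j\|\le1,\qquad\sum_tu_{j,t}\,\chi(-\omega t/L)=f_j(\omega).$$
The total number of spikes is at most
$$k=TS\,2^r(4N)^{2d}=N^{2d+O(1)}\le\sqrt p .$$
Also $\|u\|\le\sqrt T$ and $\|u\|_1\le\sqrt{kT}\le L^2$.

**The filter.** Call $l$ *exceptional* if $|y_j(\omega_l)-r/2|>d$ for some $j$. By Hoeffding's inequality, this has probability at most $2Te^{-2d^2/r}=o(1)$. Apply Lemma 10 with $c_l=0$ for exceptional $l$ and $c_l=1$ otherwise.

The array $c_lf_j(\omega_l)$ vanishes in the exceptional columns and equals the noiseless labels elsewhere. With probability $1-o(1)$, its squared distance from $Z$ is at most $(4\rho+o(1))Tq$. Hence (7) holds.

The test (6) needs only the tuples and their labels. An efficient reliable scheme with $m\log n=o(Tq)$ would therefore distinguish $Z$ from independent signs in time $N^{O(r)}$, with advantage $2/3-o(1)$. This contradicts Hypothesis B.

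Finally, $k+p\le4q$ and $\log T=\Theta(\log N)=\Theta(\sqrt{\log n})$. For small enough $c'$, every $m\le(k+p)\exp(c'\sqrt{\log n})$ satisfies $m\log n=o(Tq)$. ∎
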